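# Sample-Optimal Alternating Least-Squares for Unbalanced Gaussian CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least-squares (ALS) reduces canonical correlation analysis (CCA) to regressions of each view on the other. We show that this reduction remains useful when there are too few samples to learn one of the regressions. Consider $n$ samples of two jointly Gaussian views with unknown covariances and dimensions $d_x\ll n\ll d_y$. Suppose that the covariance of the larger view has spectrum in $[1/\kappa,1]$, that the $k$-th canonical correlation is bounded away from zero, and that $k=o(d_x)$. Put $n_s=(d_xd_y^s)^{1/(s+1)}$. For fixed $s$ and $\kappa$ and for $n_s\ll n\ll n_{s+1}$, we prove that the largest fraction of the optimal top-$k$ correlation that an estimated subspace of the smaller view can guarantee tends to exactly
$$\tanh\big(s\,\operatorname{artanh}\kappa^{-1/2}\big).$$
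This value is attained by an estimator based on **sample-split alternating least-squares**, which takes $s$ momentum steps on the large regression, each on its own batch. The momentum can be chosen without knowing $\kappa$. For known $\kappa$ and fixed $k$, accuracy and confidence, a one-pass version loses only a polylogarithmic factor in samples. The converse holds for all estimators, whatever their running time.

## 1 Introduction

Canonical correlation analysis extracts the most correlated linear features from two views of the same objects. Let $\mathbf x\in\mathbb R^{d_x}$ and $\mathbf y\in\mathbb R^{d_y}$ be centered and jointly Gaussian, with population covariances $\mathbf C_{xx},\mathbf C_{yy},\mathbf C_{xy}$. The top-$k$ problem is
$$f^\star=\max_{\mathbf\Phi^\top\mathbf C_{xx}\mathbf\Phi=\mathbf\Psi^\top\mathbf C_{yy}\mathbf\Psi=\mathbf I_k}\operatorname{tr}(\mathbf\Phi^\top\mathbf C_{xy}\mathbf\Psi)=\sigma_1+\dots+\sigma_k,\tag{1}$$
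where $\sigma_1\ge\sigma_2\ge\cdots$ are the canonical correlations. A maximizer $(\mathbf U,\mathbf V)$ spans the canonical subspaces. We observe $n$ independent samples, stored as the columns of $\mathbf X$ and $\mathbf Y$. All covariances are unknown, and throughout we assume
$$\mathbf C_{xx}\succ\mathbf 0,\qquad\kappa^{-1}\mathbf I\preceq\mathbf C_{yy}\preceq\mathbf I,\qquad\kappa>1.\tag{2}$$
The normalization in (2) amounts to knowing an upper bound on $\|\mathbf C_{yy}\|_2$.

One view is often much larger than the other, as when a panel of traits is paired with a genome. If $n\le d_y$, unregularized sample CCA is useless, since every direction of $\mathbf x$ has sample correlation one with some direction of $\mathbf y$. If $n\ll d_y$, even a single dense regression on $\mathbf y$ cannot be learned [13]. One may still want $\mathbf U$, which identifies the features of the small view that the large view can explain.

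To measure the quality of a full-rank $\mathbf\Phi\in\mathbb R^{d_x\times k}$, let $\rho_1(\mathbf\Phi)\ge\dots\ge\rho_k(\mathbf\Phi)$ be the population canonical correlations between $\mathbf\Phi^\top\mathbf x$ and $\mathbf y$. Put $f(\mathbf\Phi)=\sum_i\rho_i(\mathbf\Phi)$. This is the objective of (1), with $\mathbf\Phi$ normalized and $\mathbf\Psi$ chosen optimally.

Our starting point is the truly alternating least-squares of Xu and Li [18]. It feeds each regression into the next and normalizes the two views separately. Up to a change of basis, a sweep $\mathbf\Phi\to\mathbf\Psi\to\mathbf\Phi$ is therefore a linear map on the small view alone. That map might be accurate even when the intermediate $\mathbf\Psi$ is not. Xu and Li also add momentum, run the inner solver for a fixed budget, and name streaming as a further direction. These ingredients suggest a statistical question:

*How much of the canonical correlation can be recovered when one of the two least-squares problems cannot be learned?*

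Define
$$n_s=(d_xd_y^s)^{\frac1{s+1}},\qquad\Delta_s=\Big(\frac{d_xd_y^s}{n^{s+1}}\Big)^{1/2},\qquad\tau_s(\kappa)=\tanh\big(s\operatorname{artanh}\kappa^{-1/2}\big).$$
For fixed $\kappa$, for $\sigma_k$ bounded away from zero, and for $k=o(d_x)$, the answer is a staircase. When $n_s\ll n\ll n_{s+1}$, the best worst-case value of $\mathbb Ef(\hat{\mathbf\Phi})/f^\star$ tends to $\tau_s(\kappa)$. For example, let $\kappa=4$ and $d_x=d_y^{1/2}$. As $n$ passes $d_y^{3/4}$, $d_y^{5/6}$ and $d_y^{7/8}$, the limit jumps from $0$ to $1/2$, then to $4/5$, then to $13/14$.

The constant $\tau_s(\kappa)$ is the guarantee given by $s$ steps of Chebyshev momentum. Thus the sample size determines how many inner steps the data can support, and no procedure has a better worst-case limit than that many accelerated steps. Under a fixed relative gap between $\sigma_k$ and $\sigma_{k+1}$, we also determine, up to constant factors, how many samples are needed to obtain a nontrivial overlap with $\mathbf U$.

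Section 2 reviews earlier work. Sections 3 and 4 give the one-pass and the adaptive algorithms. Section 5 gives the lower bound and its consequences, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Related Work

The optimization literature on CCA mostly treats a fixed sample. Inexact ALS was analyzed in [10, 17] and coupled in [18]. Accelerated rates are known for shift-and-invert methods [2], for a momentum variant of ALS [19], and for the noisy power method [1]. These works bound the running time needed to reach the empirical solution. Stochastic and streaming CCA [3, 8] target the population solution, but they estimate both views, which is not possible in our regime.

The closest statistical results on CCA bound the error of each view separately. Cai and Zhang [5] and Ma and Li [15] do so for sample CCA, and both require $n\gtrsim d_y$. Our first threshold, $n_1=\sqrt{d_xd_y}$, is familiar from one-sided singular subspace estimation [5]. Sample canonical vectors in the proportional regime are studied in [4]. Sparse CCA allows $n\ll d_y$ by assuming sparse directions [9]. We assume neither sparsity nor low rank.

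The closest work in technique is that of Kong and Valiant [13]. They estimate the variance explained by a linear regression, which corresponds to the number $\sigma_1^2$ when $d_x=1$. For well-conditioned covariances, they give upper and lower sample bounds of the form $d_y^{1-\Theta(1/\log(1/\epsilon))}$ for error $\epsilon$. Kong, Valiant and Brunskill [14] estimate a matrix of such quantities entrywise. We take from [13] the idea of approximating an inverse covariance by a polynomial whose terms have unbiased estimates. Our contributions are the recovery of subspaces, the sharp joint dependence on $d_x$ and $d_y$, and the exact constant between thresholds.

We also use Chebyshev semi-iteration [11], the separation of total and directional noise from [12], and a van Trees argument on the orthogonal group in the spirit of [16]. Moment matching is a standard device for lower bounds, and Fourier methods for Wishart matrices at intermediate scales appear in [6]. The step that makes our bound sharp is the exact identity in Lemma 3.

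## 3 Sample-Split Alternating Least-Squares (SALS)

We first describe one sweep. It uses $s+1$ independent batches $(\mathbf X_j,\mathbf Y_j)$ of $b$ samples each, and a parameter $\hat\kappa>1$. Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and set
$$\gamma_j=\mathsf T_j\Big(\frac{\hat\kappa+1}{\hat\kappa-1}\Big),\qquad\beta_1=0,\qquad\beta_j=\frac{\gamma_{j-2}}{\gamma_j}\ \ (j\ge2),\qquad\eta_j=\frac{2\hat\kappa(1+\beta_j)}{\hat\kappa+1}.$$
Given $\mathbf\Phi$, start from $\mathbf\Psi^{(0)}=\mathbf\Psi^{(-1)}=\mathbf 0$. For $j=1,\dots,s$, take one momentum step on the least-squares loss of batch $j$:
$$\mathbf\Psi^{(j)}=\mathbf\Psi^{(j-1)}+\beta_j\big(\mathbf\Psi^{(j-1)}-\mathbf\Psi^{(j-2)}\big)-\frac{\eta_j}{b}\mathbf Y_j\big(\mathbf Y_j^\top\mathbf\Psi^{(j-1)}-\mathbf X_j^\top\mathbf\Phi\big).\tag{3}$$
Then solve the small least-squares problem exactly on the last batch, and rescale:
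$$\mathbf F\mathbf\Phi=\frac{\gamma_s}{\gamma_s+1}(\mathbf X_{s+1}\mathbf X_{s+1}^\top)^{-1}\mathbf X_{s+1}\mathbf Y_{s+1}^\top\mathbf\Psi^{(s)}.\tag{4}$$
This defines a random $d_x\times d_x$ matrix $\mathbf F$.

Each step of (3) can amplify noise by a factor of order $\sqrt{d_y/b}$, so $\mathbf\Psi^{(s)}$ may be very far from its target. The last batch is independent of this noise, and (4) damps it by a factor of order $\sqrt{d_x/b}$. The product of these factors explains the form of $\Delta_s$.

---
**Algorithm 1** SALS-CCA

1. **Input:** $T,k,s,b,\kappa$ and a stream of samples.
2. Obtain $\mathbf\Phi_0$ by regressing $k$ independent standard normal responses on $\mathbf x$, using one batch.
3. **for** $t=1,\dots,T$ **do**
4. &emsp;Compute $\mathbf F_t\mathbf\Phi_{t-1}$ by (3) and (4), with $\hat\kappa=\kappa$ and $s+1$ new batches.
5. &emsp;Orthonormalize its columns by Gram–Schmidt to get $\mathbf\Phi_t$, replacing any dependent column by a new direction.
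6. **Output:** $\mathbf\Phi_T$.
---

The algorithm reads each sample once. It uses $O(kd_y+d_x^2)$ memory and the same amortized time per sample. Below, $c_s$ denotes a sufficiently large constant that depends only on $s$.

**Theorem 1** *Assume (2). Let $s\ge1$, $\epsilon,\delta\in(0,\frac12]$ and $T=\lceil30\epsilon^{-1}\log(d_x/\delta)\rceil$. Suppose that*
$$c_s(kT/\delta)^{7/(s+1)}\,n_s\le b\le d_y.$$
*Then SALS-CCA uses $(1+(s+1)T)b$ samples and, with probability at least $1-\delta$,*
$$\rho_i(\mathbf\Phi_T)^2\ge\tau_s(\kappa)^2\sigma_i^2-\epsilon\qquad\text{for all }i\le k.$$

No spectral gap is needed, and the conditioning of $\mathbf C_{xx}$ plays no role.

## 4 Adaptive Sample-Split Alternating Least-Squares (ASALS)

If the data can be stored, a single set of batches suffices, and the logarithmic factors disappear. We can also avoid knowing $\kappa$. With the scaling in (4), the noiseless sweep never overstates a squared correlation, even when $\hat\kappa$ is wrong. It is therefore safe to keep the momentum schedule that reports the largest correlations.

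---
**Algorithm 2** ASALS-CCA

1. **Input:** $k,s$, a finite set $\mathcal K\subset(1,\infty)$, data matrices $\mathbf X,\mathbf Y$.
2. Form $s+1$ disjoint batches of size $b=\lfloor n/(s+1)\rfloor$. Put $\hat{\mathbf C}=\mathbf X_{s+1}\mathbf X_{s+1}^\top/b$.
3. **for** $\hat\kappa\in\mathcal K$ **do**
4. &emsp;Compute $\mathbf F$ by applying (3) and (4) to $\mathbf\Phi=\mathbf I$. Put $\hat{\mathbf H}=\frac12(\hat{\mathbf C}\mathbf F+\mathbf F^\top\hat{\mathbf C})$.
5. &emsp;Compute the top eigenvalues $\mu_1\ge\dots\ge\mu_k$ of the pencil $(\hat{\mathbf H},\hat{\mathbf C})$ and their eigenvectors.
6. **Output:** the eigenvectors $\hat{\mathbf\Phi}$ for the $\hat\kappa$ that maximizes $\sum_i\sqrt{\max\{\mu_i,0\}}$.
---

The cost is $O(nd_xd_y)$ for each element of $\mathcal K$. For an integer $L\ge2$, let $\mathcal K_L=\{(L/j)^2:1\le j<L\}$.

**Theorem 2** *Assume (2), $s\ge1$ and $c_sd_x\le n\le d_y$. Each of the following holds with probability at least $1-2e^{-d_x}$.*

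*(a) If $\mathcal K=\{\kappa\}$, then $\rho_i(\hat{\mathbf\Phi})^2\ge\tau_s(\kappa)^2\sigma_i^2-c_s\Delta_s$ for all $i\le k$.*

*(b) If $\mathcal K=\mathcal K_L$, then $f(\hat{\mathbf\Phi})\ge(\tau_s(\kappa)-s/L)f^\star-c_sk\sqrt{\Delta_s}$.*

## 5 A Matching Lower Bound

The factor $\tau_s(\kappa)$ arose from truncating a particular solver. We now show that no estimator improves on it until $n$ reaches the next threshold. Let $\operatorname{ov}(\mathbf\Phi)$ be the average squared cosine of the $k$ principal angles between $\mathbf\Phi$ and $\mathbf U$ in the metric $\mathbf C_{xx}$.

**Theorem 3** *Let $s\ge0$, $\kappa>1$, $\sigma\in(0,1)$, $1\le k<d_x$ and $d_y\ge4(s+1)d_x$. There is a prior on Gaussian laws satisfying (2), with*
$$\mathbf C_{xx}=\mathbf I,\qquad\sigma_1=\dots=\sigma_k=\sigma,\qquad\sigma_{k+1}=\dots=\sigma_{d_x}=\tau_s(\kappa)\sigma,$$
*under which every estimator $\hat{\mathbf\Phi}$ based on $n$ samples satisfies*
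$$\mathbb E\operatorname{ov}(\hat{\mathbf\Phi})\le\xi:=\frac{2k}{d_x}+\frac{(4s+4)^{s+1}\sigma^4}{(1-\sigma^2)^2}\Big(\frac n{n_{s+1}}\Big)^{s+2},\qquad\frac{\mathbb Ef(\hat{\mathbf\Phi})}{f^\star}\le\sqrt{\tau_s(\kappa)^2+\xi}.$$

The prior fixes all canonical correlations and the spectrum of $\mathbf C_{yy}$, so knowing these does not help.

Let $\mathcal P$ be the class of centered Gaussian laws that satisfy (2) and $\sigma_k\ge\sigma$. Define the best guaranteed fraction of the correlation by
$$\mathcal R=\sup_{\hat{\mathbf\Phi}}\ \inf_{P\in\mathcal P}\ \mathbb E_Pf(\hat{\mathbf\Phi})/f^\star.$$
Our main result combines Theorems 2 and 3.

**Theorem 4** *Fix $\kappa>1$ and $\sigma\in(0,1)$, and consider a sequence of problems with $k/d_x\to0$.*

*(a) Fix $s\ge1$. If $n/n_s\to\infty$ and $n/n_{s+1}\to0$, then*
$$\mathcal R\to\tanh\big(s\operatorname{artanh}\kappa^{-1/2}\big).$$
*ASALS-CCA with $\mathcal K_L$ and $L\to\infty$ attains this limit without knowing $\kappa$.*

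*(b) If $d_y\ge4d_x$ and $n/n_1\to0$, then $\mathcal R\to0$.*

*(c) If $n\le d_y$ and $n/d_x\to\infty$, then $\mathcal R\to1$ if and only if $\log(d_y/n)=o(\log(n/d_x))$.*

For instance, if $d_x\le d_y^{0.9}$, then $n=d_y/\log^{10}d_y$ samples recover asymptotically all of the correlation. A spectral gap selects one step of the staircase, as follows.

**Corollary 1** *Fix $\kappa>1$ and $\sigma,g\in(0,1)$, and restrict $\mathcal P$ to laws with $\sigma_{k+1}\le g\sigma_k$. Put*
$$s=\Big\lfloor\frac{\operatorname{artanh}g}{\operatorname{artanh}\kappa^{-1/2}}\Big\rfloor+1,$$
*and assume $d_y\ge4sd_x$. There are constants $a,c>0$, depending only on $\kappa,\sigma,g$, with the following properties.*

*(a) If $cn_s\le n\le d_y$, then with probability at least $1-2e^{-d_x}$, every principal angle between $\mathbf U$ and the output of ASALS-CCA with $\mathcal K=\{\kappa\}$ has squared cosine at least $a$.*

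*(b) Every estimator has $\mathbb E\operatorname{ov}(\hat{\mathbf\Phi})\le2k/d_x+c(n/n_s)^{s+1}$ for some law in the class.*

Hence, for $k\ll d_x\ll d_y$, a nontrivial overlap with $\mathbf U$ takes $\Theta\big(d_x^{1/(s+1)}d_y^{s/(s+1)}\big)$ samples.

## 6 Discussion

For unbalanced Gaussian views, alternation lets us learn the small view's subspace through a regression that cannot itself be learned. Momentum acquires a statistical role as well. Each inner step raises the sample requirement, and Chebyshev momentum extracts from $s$ steps the best worst-case guarantee available to any estimator.

The results have several limits. They concern only the smaller view, and they assume Gaussian data and a known bound on $\|\mathbf C_{yy}\|_2$. They do not give the value of $\mathcal R$ inside the windows $n\asymp n_s$. The constants grow with $s$, and we have not tested the algorithms empirically. Finally, our momentum acts inside a sweep, so the results do not give a convergence rate for the outer momentum of [18].

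---

# Supplementary Material

**Notations** We drop boldface and write $p=d_x$, $q=d_y$ and $\tau=\tau_s(\kappa)$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $[A,B]=AB-BA$. Absolute constants $c$ and the constants $c_s$ may change between lines.

The subspaces computed by both algorithms are equivariant under invertible linear maps of $x$. We therefore assume $C_{xx}=I$. Then $\|C_{xy}\|\le1$, and
$$M=C_{xy}C_{yy}^{-1}C_{xy}^\top\preceq I$$
has eigenvalues $\sigma_i^2$. By the Courant–Fischer theorem, $\rho_i(\Phi)^2$ is at least the minimum Rayleigh quotient of $M$ on any $i$-dimensional subspace of $\operatorname{span}\Phi$.

Since $\cosh(2\operatorname{artanh}\kappa^{-1/2})=\frac{\kappa+1}{\kappa-1}$, we have
$$\tau^2=\frac{\Gamma-1}{\Gamma+1},\qquad\Gamma=\mathsf T_s\Big(\frac{\kappa+1}{\kappa-1}\Big).\tag{5}$$

Let $H$ denote the noiseless sweep. It is obtained from $F$ by replacing $Y_jY_j^\top/b$, $Y_jX_j^\top/b$ and $(X_{s+1}X_{s+1}^\top)^{-1}X_{s+1}Y_{s+1}^\top$ by $C_{yy}$, $C_{xy}^\top$ and $C_{xy}$, respectively. Lemmas 1–3 are proved after the theorems.

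### Proof of Theorem 1

Let $U_i$ contain $i$ leading orthonormal eigenvectors of $H$. Put
$$B=8k^3\delta^{-3/2}\sqrt p,\qquad\nu=\frac{\epsilon^2}{40T},\qquad E_t=F_t-H.$$
The choice of $T$ gives $T\ge4\epsilon^{-1}\log B$.

*Initialization.* The law of $\Phi_0$ is invariant under left rotations. Its nested column spans are thus distributed as those of a standard Gaussian $p\times k$ matrix $G$.

The least singular value of an $i\times i$ matrix is at least $i^{-1/2}$ times the least distance from a column to the span of the others. For a standard Gaussian matrix, it is therefore below $a$ with probability at most $ai^{3/2}$. Take $a=\delta/(4k^{5/2})$ and a union bound over $i\le k$. Also, $\|G\|^2\le4pk/\delta$ with probability at least $1-\delta/4$, by Markov's inequality. So, with probability at least $1-\delta/2$,
$$\|U_i^\top v\|\ge\|v\|/B\tag{6}$$
for all $i\le k$ and all $v$ in the span of the first $i$ columns of $\Phi_0$.

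*Noise.* At each iteration, apply Lemma 2 conditionally on the past, once with $u=p+\log(4T/\delta)$ and once with $u=k+\log(4T/\delta)$. The hypothesis gives $q^s/b^{s+1}\le c_s^{-1}p^{-1}(kT/\delta)^{-7}$. Since $T\ge1/\epsilon$, with probability at least $1-\delta/2$ we have, for all $t\le T$,
$$\|E_t\|\le\nu,\qquad\|U_k^\top E_tv\|\le\frac{\nu}{3B}\|v\|\quad\text{for }v\in\operatorname{span}\Phi_{t-1}.\tag{7}$$

*Growth.* Assume (6) and (7). Fix $i\le k$ and put $\lambda=\lambda_i(H)$. By Lemma 1, $\tau^2\sigma_i^2\le\lambda\le1$. We may assume $\lambda>\epsilon$, since otherwise the claim is trivial.

Take $v_0\ne0$ in the span of the first $i$ columns of $\Phi_0$, and let $v_t=F_tv_{t-1}$. Write
$$a_t=\|U_i^\top v_t\|,\qquad e_t=\|(I-U_iU_i^\top)v_t\|.$$
Whenever $a_t+e_t\le3Ba_t$, (7) gives
$$a_{t+1}\ge(\lambda-\nu)a_t,\qquad e_{t+1}\le\lambda e_t+\nu(a_t+e_t),$$
and therefore
$$1+\frac{e_{t+1}}{a_{t+1}}\le\frac{\lambda+\nu}{\lambda-\nu}\Big(1+\frac{e_t}{a_t}\Big).$$
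We have $1+e_0/a_0\le\sqrt2B$ and $\big(\frac{\lambda+\nu}{\lambda-\nu}\big)^T\le2$. By induction, the condition holds at every step, so
$$\|v_T\|\ge(\lambda-\nu)^T\|v_0\|/B.$$
In particular, $v_0\mapsto v_T$ maps onto the span of the first $i$ columns of $\Phi_T$.

Some step $t_0<T$ has $\|v_{t_0+1}\|/\|v_{t_0}\|\ge(\lambda-\nu)B^{-1/T}$. With $g_t=\|Hv_t\|/\|v_t\|$, this gives
$$g_{t_0}\ge\lambda-2\nu-\epsilon/4.$$

*Persistence.* Let $r(v)=v^\top Hv/v^\top v$. The moments $v^\top H^jv$ are log-convex in $j$, so $r(v_t)\le g_t\le r(Hv_t)$. If $g_t\ge\epsilon/2$, the angle between $v_{t+1}$ and $Hv_t$ has sine at most $2\nu/\epsilon$. Since $\|H\|\le1$, their Rayleigh quotients differ by at most twice this sine. Hence
$$g_{t+1}\ge r(v_{t+1})\ge g_t-4\nu/\epsilon.$$
Induction from $t_0$ keeps $g_t\ge\epsilon/2$ and yields
$$r(v_T)\ge\lambda-2\nu-\epsilon/4-\epsilon/10\ge\lambda-\epsilon/2.$$
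This holds on an $i$-dimensional subspace of $\operatorname{span}\Phi_T$. Since $M\succeq H$, the theorem follows. $\square$

### Proof of Theorem 2

Apply Lemma 2 with $u=p$, and apply its estimate (11) to $\hat C$ with $u=3p$. With probability at least $1-2e^{-p}$, simultaneously for all $\hat\kappa$, both $\|F-H\|$ and $\|\hat C-I\|$ are at most $c_s\Delta_s$.

The claims are trivial unless $\Delta_s$ is smaller than a constant depending on $s$. We may therefore assume
$$\|\hat H-H\|\le\nu,\qquad\|\hat C-I\|\le\nu,\qquad\nu=c_s\Delta_s\le\tfrac12.$$
For every unit vector $\phi$, it follows that
$$\Big|\frac{\phi^\top\hat H\phi}{\phi^\top\hat C\phi}-\phi^\top H\phi\Big|\le4\nu.$$
Use Courant–Fischer and $H\preceq M$. For every $\hat\kappa$, the eigenvalues $\mu_i$ and eigenvectors $\hat\Phi_{\hat\kappa}$ satisfy
$$\mu_i\ge\lambda_i(H)-4\nu,\qquad\rho_i(\hat\Phi_{\hat\kappa})^2\ge\mu_i-4\nu.\tag{8}$$
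Lemma 1 with $\hat\kappa=\kappa$ now gives (a).

For (b), consider $z(v)=\tanh(s\operatorname{artanh}v)$. It satisfies $z(v)\ge v$, so $z'=s(1-z^2)/(1-v^2)\le s$. If $\kappa^{-1/2}<1/L$, then $\tau\le s/L$ and the claim is trivial. Otherwise, $j=\lfloor L\kappa^{-1/2}\rfloor$ gives a grid point $\hat\kappa\ge\kappa$ with $\tau_s(\hat\kappa)\ge\tau-s/L$.

By Lemma 1 and the first inequality in (8), the score of this grid point is at least $(\tau-s/L)f^\star-2k\sqrt\nu$. The selected score is no smaller. By the second inequality in (8), $f(\hat\Phi)$ is at least the selected score minus $2k\sqrt\nu$. $\square$

### Proof of Theorem 3

*Weights.* Let $w=\frac{\kappa+1}{\kappa-1}$. For $s\ge1$, define nodes $1/\kappa=t_0<\dots<t_s=1$ by
$$w-(w+1)t_a=\cos(a\pi/s).$$
For $s=0$, take $t_0=1$. Let
$$\omega_a=\prod_{l\ne a}\frac{t_l}{t_l-t_a}.$$
By Lagrange interpolation, $\sum_a\omega_aP(t_a)=P(0)$ for every polynomial $P$ of degree at most $s$. The sign of $\omega_a$ is $(-1)^a$. Applying the formula to monomials and to $\mathsf T_s(w-(w+1)t)$ gives
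$$\sum_a\omega_a=1,\qquad\sum_a\omega_at_a^j=0\ \ (1\le j\le s),\qquad\sum_a|\omega_a|=\Gamma.\tag{9}$$
Put $\alpha=2\sigma^2/(\Gamma+1)\le\sigma^2$ and $m_a=\alpha|\omega_a|$. By (5) and (9), the $m_a$ sum to $\sigma^2$ over even $a$ and to $\tau^2\sigma^2$ over odd $a$.

*The prior.* Let $\Pi$ be a uniformly random orthogonal projector of rank $k$ on $\mathbb R^p$. Let $O$ be an independent Haar orthogonal $q\times q$ matrix. Put $\Pi_a=\Pi$ for even $a$ and $\Pi_a=I-\Pi$ for odd $a$. Define
$$N=I-\sum_am_a\Pi_a\succeq(1-\sigma^2)I,\qquad h=\Big\lfloor\frac q{s+1}\Big\rfloor-p\ge\frac q{2(s+1)}.$$

Take independent standard Gaussian matrices $E,Z_0,\dots,Z_s\in\mathbb R^{p\times n}$ and $W_0,\dots,W_s\in\mathbb R^{h\times n}$. Form $Y^\circ$ by stacking all the blocks $\sqrt{t_a}Z_a$ and $\sqrt{t_a}W_a$, and adding independent standard Gaussian rows until there are $q$ rows. The data are
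$$X=\sum_a\sqrt{m_a}\,\Pi_aZ_a+N^{1/2}E,\qquad Y=OY^\circ.$$
Given $(\Pi,O)$, the columns are i.i.d. Gaussian, $C_{xx}=I$, and (2) holds. Moreover,
$$M=\sum_am_a\Pi_a=\sigma^2\Pi+\tau^2\sigma^2(I-\Pi).$$
So the canonical correlations are as stated, and $U$ spans the range of $\Pi$.

*Reduction to the Gram matrix.* Two $q\times n$ matrices with the same Gram matrix differ by a left orthogonal factor. Hence, given $(\Pi,X,Y^\circ)$, the law of $Y$ depends only on $G=Y^{\circ\top}Y^\circ$. Every estimator is therefore a randomized function of $(X,G)$. After conditioning on its independent randomness, we may assume that the projector $\hat\Pi$ onto its output is a function of $(X,G)$.

*Integration by parts.* Let $\Omega$ range over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$. Direct computation gives $\sum\Omega^2=-(p-1)I$ and $\sum\Omega\Pi\Omega=\Pi-kI$. Consequently,
$$\sum_\Omega[\Omega,[\Omega,\Pi]]=-2p\Pi+2kI,\qquad\sum_\Omega\|[\Omega,\Pi]\|_F^2=2k(p-k).$$
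We also have
$$\sum_\Omega\big(\operatorname{tr}\hat\Pi[\Omega,\Pi]\big)^2=2\|[\Pi,\hat\Pi]\|_F^2\le4\operatorname{tr}(\Pi\hat\Pi).$$

Fix $\Omega$ and let $\Pi(\theta)=e^{\theta\Omega}\Pi e^{-\theta\Omega}$. Write $\mathbb E_\Pi$ for expectation given the projector. By Lemma 3, the function
$$\theta\mapsto\mathbb E_{\Pi(\theta)}\operatorname{tr}\big(\hat\Pi[\Omega,\Pi(\theta)]\big)$$
is absolutely continuous. Its derivative is almost everywhere equal to
$$\mathbb E_\Pi\Big[S_\Omega\operatorname{tr}\big(\hat\Pi[\Omega,\Pi]\big)+\operatorname{tr}\big(\hat\Pi[\Omega,[\Omega,\Pi]]\big)\Big]$$
evaluated at $\Pi(\theta)$, where $S_\Omega$ is defined in that lemma.

Integrate over $\theta\in[0,1]$ and average over $\Pi$. Each $\Pi(\theta)$ is uniform, so the endpoint terms cancel and the averaged integrand does not depend on $\theta$. The last display therefore has mean zero.

Put $m=\mathbb E\operatorname{tr}(\Pi\hat\Pi)=k\,\mathbb E\operatorname{ov}(\hat\Phi)$. Sum over $\Omega$, and apply Cauchy–Schwarz and the variance bound of Lemma 3:
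$$2pm-2k^2=\sum_\Omega\mathbb E\Big[S_\Omega\operatorname{tr}\big(\hat\Pi[\Omega,\Pi]\big)\Big]\le\sqrt{2kpJ}\,\sqrt{4m}\le pm+2kJ.\tag{10}$$
Hence $m/k\le2k/p+2J/p=\xi$.

Finally,
$$f(\hat\Phi)^2\le k\operatorname{tr}(M\hat\Pi)\le k^2\sigma^2\big(\tau^2+\operatorname{ov}(\hat\Phi)\big).$$
Since $f^\star=k\sigma$, Jensen's inequality gives the second claim. $\square$

### Proof of Theorem 4

Note that $p\to\infty$, because $k/p\to0$.

(a) The hypotheses say that $\Delta_s\to0$ and $\Delta_{s+1}\to\infty$. Thus $q/n=\Delta_{s+1}^2/\Delta_s^2\to\infty$, and eventually $p/n\le\Delta_s^2\to0$. So Theorems 2 and 3 both apply eventually. Since $f^\star\ge k\sigma$, Theorem 2(b) gives $\liminf\mathcal R\ge\tau$. Theorem 3 gives $\limsup\mathcal R\le\tau$.

(b) This is Theorem 3 with $s=0$, for which $\tau_0=0$.

(c) We have $\log\Delta_s^2=s\log(q/n)-\log(n/p)$. If $\log(q/n)=o(\log(n/p))$, then $\Delta_s\to0$ for every fixed $s$. Theorem 2 gives $\liminf\mathcal R\ge\sup_s\tau_s(\kappa)=1$.

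Otherwise, there is a fixed $s\ge1$ such that $\log(n/p)\le s\log(q/n)$ along a subsequence. On it, $\Delta_{s+1}^2\ge q/n\to\infty$. Theorem 3 then gives $\limsup\mathcal R\le\tau_s(\kappa)<1$ along this subsequence. $\square$

### Proof of Corollary 1

The choice of $s$ gives $\tau_{s-1}(\kappa)\le g<\tau_s(\kappa)$. For a unit vector $\phi\in\operatorname{span}\hat\Phi$,
$$\rho_k(\hat\Phi)^2\le\phi^\top M\phi\le\|U^\top\phi\|^2+\sigma_{k+1}^2.$$
Theorem 2(a) therefore gives
$$\|U^\top\phi\|^2\ge(\tau_s(\kappa)^2-g^2)\sigma^2-c_s\Delta_s.$$
The condition $cn_s\le n\le q$ implies $p/n\le\Delta_s^2\le c^{-(s+1)}$. Taking $c$ large proves (a). Part (b) is Theorem 3 with $s-1$ in place of $s$, whose prior lies in the restricted class. $\square$

### Lemmas

**Lemma 1** *For every $\hat\kappa>1$, the matrix $H$ is symmetric and $0\preceq H\preceq M$. If $\hat\kappa\ge\kappa$, then $H\succeq\tau_s(\hat\kappa)^2M$.*

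**Proof** Let $w=\frac{\hat\kappa+1}{\hat\kappa-1}$ and $R_j(t)=\mathsf T_j(w-(w+1)t)/\gamma_j$. Then $R_0=1$, $R_1=1-\eta_1t$, and the Chebyshev recurrence reads
$$R_j=(1+\beta_j-\eta_jt)R_{j-1}-\beta_jR_{j-2}.$$
So the noiseless version of (3) has iterates $(I-R_j(C_{yy}))C_{yy}^{-1}C_{xy}^\top\Phi$. Hence
$$H=C_{xy}C_{yy}^{-1/2}\,\pi(C_{yy})\,C_{yy}^{-1/2}C_{xy}^\top,\qquad\pi=\frac{1-R_s}{1+1/\gamma_s}.$$
On $[0,1]$ we have $-1/\gamma_s\le R_s\le1$, so $0\le\pi\le1$. On $[1/\hat\kappa,1]$ we have $R_s\le1/\gamma_s$, so $\pi\ge\tau_s(\hat\kappa)^2$ by (5). $\square$

**Lemma 2** *Let $u\ge1$ and $c_s(p+u)\le b\le q$. Let $A$ and $B$ be fixed matrices with $p$ rows, each having at most $u$ orthonormal columns. With probability at least $1-e^{-u}$, simultaneously for all $\hat\kappa>1$,*
$$\|A^\top(F-H)B\|\le c_s\sqrt{uq^s/b^{s+1}}.$$

**Proof** We use the following bound [7, Theorem II.13]. For an $m\times l$ standard Gaussian matrix with $m\ge l$, all $l$ singular values are within $\sqrt l+\sqrt{2u}$ of $\sqrt m$, with probability at least $1-2e^{-u}$.

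*One batch.* Let $D$ be the second-moment matrix of $b$ samples from $N(0,\Sigma)$, where $\|\Sigma\|\le2$. Let $P$ and $Q$ be fixed, with at most $l$ and $u\le b$ columns, respectively. We claim that, with probability at least $1-4e^{-u}$,
$$\|P^\top(D-\Sigma)Q\|\le c\|P\|\|Q\|\sqrt{(l+u)/b}.\tag{11}$$

To see this, write $D=\Sigma^{1/2}GG^\top\Sigma^{1/2}/b$ with $G$ standard Gaussian. Choose an orthonormal basis of the range of $\Sigma^{1/2}Q$, and extend it by at most $l$ vectors to cover the range of $\Sigma^{1/2}P$. Let $G_1$ and $G_2$ be the coordinates of $G$ along the two parts of this basis. They are independent standard Gaussian matrices. The cited bound gives
$$\|G_1G_1^\top/b-I\|\le c\sqrt{u/b},\qquad\|G_1\|\le c\sqrt b.$$
Conditionally on $G_1$, which has rank at most $u$, it also gives $\|G_2G_1^\top\|\le c\sqrt{l+u}\,\|G_1\|$. This proves (11). Taking $\Sigma$ to be the covariance of $(x,y)$, we may apply (11) to both $Y_jY_j^\top/b$ and $Y_jX_j^\top/b$.

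*The last batch.* Dropping the batch index, we have
$$(XX^\top)^{-1}XY^\top-C_{xy}=(XX^\top)^{-1}X\,(Y-C_{xy}^\top X)^\top.$$
The residual $Y-C_{xy}^\top X$ is independent of $X$, and its columns are i.i.d. Gaussian with covariance at most $I$. Also, $\|(XX^\top)^{-1}X\|\le2/\sqrt b$ with probability at least $1-2e^{-u}$. Condition on $X$ and use the cited bound again. If $P$ and $Q$ have at most $u$ columns, then with probability at least $1-4e^{-u}$,
$$\big\|P^\top\big((XX^\top)^{-1}XY^\top-C_{xy}\big)Q\big\|\le c\|P\|\|Q\|\sqrt{u/b}.\tag{12}$$

*Products.* Expanding (3) and (4) writes $F$ as a linear combination of fewer than $2^s$ products $D_{m+1}\cdots D_1$ with $1\le m\le s$. In each product:

- the factors come from distinct batches;
- $D_1$ has the form $Y_jX_j^\top/b$;
- $D_2,\dots,D_m$ have the form $Y_jY_j^\top/b$;
- $D_{m+1}$ is the regression matrix of the last batch.

The products do not depend on $\hat\kappa$. Their coefficients are bounded by $c_s$, because $0\le\beta_j\le1$ and $0\le\eta_j\le4$.

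Let $\bar D_j$ be the population counterpart of $D_j$, so that $\|\bar D_j\|\le1$. Put $B_0=B$ and $B_j=D_jB_{j-1}$. Then
$$A^\top(D_{m+1}\cdots D_1-\bar D_{m+1}\cdots\bar D_1)B=\sum_{j=1}^{m+1}A^\top\bar D_{m+1}\cdots\bar D_{j+1}(D_j-\bar D_j)B_{j-1}.$$
Here $B_{j-1}$ is independent of $D_j$. For $j\le m$, estimate (11) with $l=q$ gives $\|B_j\|\le c\sqrt{q/b}\,\|B_{j-1}\|$. By (11) with $l\le u$, or by (12), the $j$-th summand then has norm at most
$$c\sqrt{u/b}\,\|B_{j-1}\|\le c_s\sqrt{u/b}\,(q/b)^{s/2}.$$
The number of events used depends only on $s$. Replacing $u$ by $c_su$ and taking a union bound completes the proof. $\square$

**Lemma 3** *Use the model in the proof of Theorem 3, and let $\Omega$ be skew-symmetric. Put $\dot\Pi=[\Omega,\Pi]$, $\Lambda=N^{-1/2}\dot\Pi N^{-1/2}$, $A_a=W_a^\top W_a/h-I$, and*
$$S_\Omega=(-1)^s\,\frac\alpha2\,\operatorname{tr}\big(E^\top\Lambda E\,A_0A_1\cdots A_s\big).$$
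*For every bounded measurable function $\varphi$ of $(X,G)$,*
$$\mathbb E_{\Pi(\theta)}\varphi-\mathbb E_\Pi\varphi=\int_0^\theta\mathbb E_{\Pi(\vartheta)}[\varphi S_\Omega]\,d\vartheta.\tag{13}$$
*Moreover,*
$$\mathbb E_\Pi S_\Omega^2\le J\|\dot\Pi\|_F^2,\qquad J=\frac{\sigma^4\,n}{2(1-\sigma^2)^2}\Big(\frac{4(s+1)n}q\Big)^{s+1}.$$

**Proof** *Variance.* Since $N$ commutes with $\Pi$, we have $\operatorname{tr}\Lambda=0$. Condition on $A=A_0\cdots A_s$. Then $\operatorname{tr}(E^\top\Lambda EA)$ is a Gaussian quadratic form with the traceless matrix $\frac12(A+A^\top)\otimes\Lambda$. Its second moment is at most $2\|\Lambda\|_F^2\|A\|_F^2$.

The matrices $A_a$ are independent and symmetric, with $\mathbb EA_a^2=\frac{n+1}hI$. Therefore
$$\mathbb E\|A\|_F^2=n\Big(\frac{n+1}h\Big)^{s+1}.$$
The variance bound follows from $\alpha\le\sigma^2$, $\|\Lambda\|_F\le\|\dot\Pi\|_F/(1-\sigma^2)$ and $(n+1)/h\le4(s+1)n/q$.

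*Characteristic function.* For $\Xi\in\mathbb R^{p\times n}$ and symmetric $\Theta\in\mathbb R^{n\times n}$, put
$$\mathcal E=\exp\big(\mathrm i\operatorname{tr}(\Xi^\top X)+\mathrm i\operatorname{tr}(\Theta G)\big),\qquad\chi=\mathbb E_\Pi\mathcal E,\qquad K_a=(I-2\mathrm it_a\Theta)^{-1}-I.$$
For a standard Gaussian vector $z\in\mathbb R^n$,
$$\mathbb E\,e^{\mathrm it_az^\top\Theta z+\mathrm iv^\top z}=e^{-\frac12v^\top(I+K_a)v}\;\mathbb E\,e^{\mathrm it_az^\top\Theta z}.\tag{14}$$
Apply this to each row of each $Z_a$, and integrate out the other blocks. This gives
$$\chi=\chi_0(\Theta)\exp\Big(-\tfrac12\|\Xi\|_F^2-\tfrac12\sum_am_a\operatorname{tr}(\Pi_a\Xi K_a\Xi^\top)\Big),$$
where $\chi_0$ does not depend on $\Pi$. Along the rotation, the derivative of $m_a\Pi_a$ is $\alpha\omega_a\dot\Pi$. Thus
$$\dot\chi=-\frac\alpha2\operatorname{tr}\Big(\Xi^\top\dot\Pi\,\Xi\sum_a\omega_aK_a\Big)\chi.$$

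*The sum is a product.* We claim that
$$\sum_{a=0}^s\omega_a\frac{t_a\zeta}{1-t_a\zeta}=(-1)^s\prod_{a=0}^s\frac{t_a\zeta}{1-t_a\zeta}.\tag{15}$$
Over the common denominator $\prod_a(1-t_a\zeta)$, the left side has a numerator of degree at most $s+1$. By (9), it vanishes to order $s+1$ at $\zeta=0$. So the numerator is a multiple of $\zeta^{s+1}$. Both sides tend to $-1$ as $\zeta\to\infty$, which fixes the multiple and proves (15).

Substituting $\zeta=2\mathrm i\Theta$ gives $\sum_a\omega_aK_a=(-1)^sK_0\cdots K_s$. Hence
$$\dot\chi=(-1)^{s+1}\frac\alpha2\operatorname{tr}\big(\Xi^\top\dot\Pi\,\Xi\,K_0\cdots K_s\big)\chi.\tag{16}$$

*Representing each factor.* Differentiating (14) twice at $v=0$ and averaging over the rows of $W_a$ gives
$$\mathbb E\big[A_a\,e^{\mathrm it_a\operatorname{tr}(\Theta W_a^\top W_a)}\big]=K_a\,\mathbb E\,e^{\mathrm it_a\operatorname{tr}(\Theta W_a^\top W_a)}.$$
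Likewise, since $\operatorname{tr}\Lambda=0$,
$$\mathbb E\big[E^\top\Lambda E\,e^{\mathrm i\operatorname{tr}(\Xi^\top N^{1/2}E)}\big]=-\Xi^\top\dot\Pi\,\Xi\;\mathbb E\,e^{\mathrm i\operatorname{tr}(\Xi^\top N^{1/2}E)}.$$
The variable $\mathcal E$ factors over the independent Gaussian blocks. These two identities therefore show that $\mathbb E_\Pi[S_\Omega\mathcal E]$ equals the right side of (16).

Integrating along the rotation proves (13) for $\varphi=\mathcal E$. By the variance bound, both sides of (13) are integrals of $\varphi$ against finite signed measures. These measures have the same Fourier transform, so they are equal. Hence (13) holds for every bounded measurable $\varphi$. $\square$
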